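# A Short Proof of the Generalization Bounds for Fair Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that looks fair on its training data should remain fair in the population. Frauen, Melnychuk and Feuerriegel support this with generalization bounds for unrestricted, envy-free, and max-min off-policy learning. Much of their proof is spent on the random group frequencies by which the estimators divide. In this paper, we give a self-contained proof in which these frequencies never have to be estimated. We center the policy score at its *empirical* group mean, which removes the denominator exactly. All three bounds then follow from one lemma with one application of McDiarmid's inequality. They hold for every sample size and without the original remainder term. Two toy examples show why the dependence on the envy-free parameter, and a constant in the original proof, must be corrected.

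## 1 Introduction

Fair off-policy learning selects a decision rule from observational data while accounting for its value to each sensitive group. A lender, for instance, may penalize the gap between groups (*envy-free fairness*) or maximize the value for the worst-off group (*max-min fairness*). The same data serve to choose the policy and to assess it, so guarantees must be uniform over the policy class. Frauen et al. (2023, Theorem 1) give such guarantees in terms of the Rademacher complexity.

However, an empirical group value is a ratio, and its denominator is the random frequency of the group. The usual remedy is to show separately that this frequency is unlikely to be small. This costs a further concentration argument and a condition on the sample size.

In this paper, we avoid that step. Within a group, the residuals around the empirical mean sum to zero, whatever the group size. Their population mean is, up to sign, the estimation error times the *true* group probability. Hence, the error is controlled by an ordinary empirical process.

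Our **contributions** are as follows. (1) We prove the three bounds from a single lemma, whose only external tool is McDiarmid's inequality. (2) We remove the sample size condition and the remainder term. (3) We make explicit the dependence on the envy-free parameter $\lambda$. The original envy-free bound omits it; we recover that bound for $\lambda\le1$, show that it is false for large $\lambda$, and prove a version for all $\lambda$.

## 2 Related work

**Fair policy learning:** Finite-sample guarantees exist for Pareto-optimal policies (Viviano & Bradic, 2020), for joint action and outcome fairness (Bian et al., 2026), and for group-robust objectives (Mandal, 2026). These works study other objectives or estimators.

The closest work is that of Frauen et al. (2023), whose theorem we reprove. Their argument builds on Kallus (2018) and has three auxiliary lemmas. It applies McDiarmid's inequality to three quantities: (1) a uniform deviation, (2) the Rademacher complexity, and (3) the error of the group frequency. It then needs a binomial moment estimate, a lower bound on the frequency, and a perturbation bound for its reciprocal. Our proof merges (1) and (2), and needs neither (3) nor the subsequent estimates.

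**Uniform convergence within groups:** Another approach bounds the error in terms of the realized group sizes (Agarwal et al., 2018; Diana et al., 2020). To obtain the theorem considered here along this route, one must still control those sizes and relate the complexity on each subsample to that on the full sample. We need neither step.

**Origin of the techniques:** Our ingredients are classical. The centering identity is the estimating equation of a ratio estimator, and an equivalent decomposition is standard for particle filters and self-normalized importance sampling (see Crisan & Doucet, 2002; Agapiou et al., 2017). Applying McDiarmid's inequality directly to a deviation minus its Rademacher penalty is a device from model selection (Bartlett et al., 2002). Symmetrization and the convexity proof of the contraction principle can be found in Ledoux & Talagrand (1991); we write out both.

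**Research gap:** We know of no earlier proof of these bounds that dispenses with a separate analysis of the group sizes. Our contribution is to combine the above ingredients into such a proof.

## 3 Problem setting

We adopt the setting of Frauen et al. (2023). Let $\mathcal D_1,\dots,\mathcal D_n$ be i.i.d. copies of $\mathcal D=(X,S,A,Y)$, with covariates $X$, a sensitive attribute $S$ in a finite set $\mathcal S$, an action $A\in\{0,1\}$, and an outcome $Y$. Let $\Pi$ be a nonempty class of measurable policies $\pi\colon\mathcal X\times\mathcal S\to[0,1]$. As usual, suprema over $\Pi$ are taken to be measurable.

Write $\mu_j=\mathbb E[Y\mid X,S,A=j]$, $\pi_b=\mathbb P(A=1\mid X,S)$, and $e=A\pi_b+(1-A)(1-\pi_b)$. As in the original theorem, these are the true nuisance functions. Abbreviating $\pi=\pi(X,S)$, the direct, inverse propensity weighted, and doubly robust scores are

$$
\begin{aligned}
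\psi^{\rm DM}_\pi&=\pi\mu_1+(1-\pi)\mu_0,\\
\psi^{\rm IPW}_\pi&=\frac{A\pi+(1-A)(1-\pi)}{e}\,Y,\\
\psi^{\rm DR}_\pi&=\psi^{\rm DM}_\pi+\frac{A\pi+(1-A)(1-\pi)}{e}\,(Y-\mu_A).
\end{aligned}
$$

We fix a method $\mathrm m\in\{\mathrm{DM},\mathrm{IPW},\mathrm{DR}\}$ and drop the superscript. We write $Pf=\mathbb E f(\mathcal D)$ and $P_nf=\frac1n\sum_i f(\mathcal D_i)$. The identified policy value is $V(\pi)=P\psi_\pi$, and its estimator is $\hat V(\pi)=P_n\psi_\pi$. Causal assumptions enter only through this identification.

For a nonempty set $G\subseteq\mathcal S$, let $V_G(\pi)=\mathbb E[\psi_\pi\mid S\in G]$. Let $\hat V_G(\pi)$ be the average of $\psi_\pi$ over the observations with $S_i\in G$, or $0$ if there are none. The choice $G=\mathcal S$ returns $V$ and $\hat V$, and $G=\{s\}$ gives the conditional policy values $V_s$ and $\hat V_s$. The max-min objective is $\min_sV_s(\pi)$, and the envy-free objective is

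$$
V_\lambda(\pi)=V(\pi)-\lambda\max_{s,s'}|V_s(\pi)-V_{s'}(\pi)|.
$$

We define $\hat V_\lambda$ in the same way from the estimators. With independent uniform signs $\epsilon_i$, the empirical Rademacher complexity is

$$
R_n(\Pi)=\mathbb E_\epsilon\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^n\epsilon_i\,\pi(X_i,S_i)\Big|.
$$

**Assumption 1 (Boundedness).** For some $C,\xi,\nu>0$, we have $|Y|\le C$ and $\xi\le\pi_b\le1-\xi$ almost surely, and $\mathbb P(S=s)\ge\nu$ for every $s\in\mathcal S$.

**Task:** Let $p,p_1,p_2\in(0,1)$, and put

$$
\ell=1-\nu+\sqrt{\tfrac12\log(|\mathcal S|/p_2)},\qquad q=\frac{\ell}{\nu\sqrt n-\ell}.
$$

Under the condition $\ell<\nu\sqrt n$, the original theorem asserts the following *target bounds*, uniformly over $\pi\in\Pi$, with a method-dependent constant $K_{\rm m}$:

$$
V(\pi)\ge\hat V(\pi)-2CK_{\rm m}\left(R_n(\Pi)+\sqrt{\tfrac{8\log(2/p)}{n}}\right),\tag{1}
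$$

$$
V_\lambda(\pi)\ge\hat V_\lambda(\pi)-2CK_{\rm m}\frac{2+\nu}{\nu}\left(R_n(\Pi)+\sqrt{\tfrac{8\log(4|\mathcal S|/p_1)}{n}}+\frac{2q}{2+\nu}\right),\tag{2}
$$

$$
\min_sV_s(\pi)\ge\min_s\hat V_s(\pi)-\frac{2CK_{\rm m}}{\nu}\left(R_n(\Pi)+\sqrt{\tfrac{8\log(2|\mathcal S|/p_1)}{n}}+q\right).\tag{3}
$$

Eq. (1) is to hold with probability at least $1-p$, and each of Eqs. (2) and (3) with probability at least $1-p_1-p_2$.

## 4 Generalization bounds

We express all bounds through one quantity. Let

$$
\kappa_{\rm DM}=1,\qquad\kappa_{\rm IPW}=\frac1{2\xi},\qquad\kappa_{\rm DR}=\frac{1+\xi}{\xi},\qquad B=2C\kappa_{\rm m},
$$

and define

$$
r(\delta)=B\left(2R_n(\Pi)+\sqrt{\frac{8\log(2/\delta)}{n}}\right).
$$

**Theorem 1 (Generalization bounds).** *Under Assumption 1, the following hold for every $n\ge1$.*

*(i) With probability at least $1-p$, every $\pi\in\Pi$ satisfies*

$$
V(\pi)\ge\hat V(\pi)-r(p).\tag{4}
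$$

*(ii) With probability at least $1-p_1-p_2$, every $\pi\in\Pi$ and $\lambda\ge0$ satisfy*

$$
V_\lambda(\pi)\ge\hat V_\lambda(\pi)-r(p_2)-\frac{2\lambda}{\nu}\,r\Big(\frac{p_1}{2|\mathcal S|}\Big).\tag{5}
$$

*(iii) With probability at least $1-p_1$, every $\pi\in\Pi$ satisfies*

$$
\min_sV_s(\pi)\ge\min_s\hat V_s(\pi)-\frac1\nu\,r\Big(\frac{p_1}{|\mathcal S|}\Big).\tag{6}
$$

*In particular, if $\ell<\nu\sqrt n$, the target bounds (1)–(3) hold with $K_{\rm m}=2\kappa_{\rm m}$, where for $\lambda>1$ the error term of Eq. (2) is multiplied by $\lambda$.*

The proof is in Appendix A. Two differences from the original text need comment.

**Dependence on $\lambda$:** The original statement places no upper limit on $\lambda$, but its proof drops a factor $\lambda$. No constant $K_{\rm m}$ independent of $\lambda$ makes Eq. (2) true for all $\lambda$, and linear growth is necessary (Appendix B.1).

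**Constants:** The original theorem leaves $K_{\rm m}$ unspecified. Its appendix uses the values $\kappa_{\rm m}$ and prints $R_n(\Pi)$ as a sum over sign vectors without the factor $2^{-n}$. Our proof gives the target bounds with $K_{\rm m}=\kappa_{\rm m}$ and $2R_n(\Pi)$ in place of $R_n(\Pi)$. This covers the printed definition with the original constants, because $2\le2^n$. Under the usual normalization, the factor $2$ cannot be removed in general: $K_{\rm DM}=2$ is the smallest valid constant (Appendix B.2).

As in the original work, bounds under action fairness follow by taking $\Pi$ to be a class of action-fair policies.

**Conclusion:** After centering at the empirical group mean, value fairness needs no more probabilistic work than unrestricted off-policy learning. One deviation bound and a union bound over groups cover all three objectives.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 2017.
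- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
- P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 2002.
- Z. Bian, L. Wang, C. Shi, and Z. Qi. Double fairness policy learning: Integrating action fairness and outcome fairness in decision-making. arXiv:2601.19186, 2026.
- D. Crisan and A. Doucet. A survey of convergence results on particle filtering methods for practitioners. *IEEE Transactions on Signal Processing*, 2002.
- E. Diana, W. Gill, M. Kearns, K. Kenthapadi, and A. Roth. Minimax group fairness: Algorithms and experiments. arXiv:2011.03108, 2020.
- D. Frauen, V. Melnychuk, and S. Feuerriegel. Fair off-policy learning from observational data. arXiv:2303.08516, 2023. A later version appeared at *ICML* 2024; our numbering and comments refer to the arXiv text.
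- N. Kallus. Balanced policy evaluation and learning. *NeurIPS*, 2018.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- D. Mandal. Distributionally-robust policy learning with observational data. arXiv:2610.25591, 2026.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- D. Viviano and J. Bradic. Fair policy targeting. arXiv:2005.12395, 2020.

## Appendix A: Proofs

### A.1 Auxiliary lemma

We use the following inequality of McDiarmid (1989). If a measurable function $F$ of $n$ independent variables changes by at most $d$ when any one variable is replaced, then

$$
\mathbb P(F-\mathbb EF>t)\le\exp\big(-2t^2/(nd^2)\big)\qquad\text{for all }t>0.
$$

The only property of the scores that we need is

$$
\psi_\pi=a(\mathcal D)+b(\mathcal D)\,\pi(X,S),\qquad|b|\le B,\qquad|\psi_\pi|\le B,\tag{7}
$$

where $a$ and $b$ do not depend on $\pi$. To check it, discard a null set so that $|Y|,|\mu_0|,|\mu_1|\le C$ and $e\ge\xi$. The numerator $A\pi+(1-A)(1-\pi)$ lies in $[0,1]$ and is affine in $\pi$ with slope $\pm1$. Hence, both $|b|$ and $|\psi_\pi|$ are at most $2C$ for DM, $C/\xi$ for IPW, and $2C+2C/\xi$ for DR. These are the three values of $B$.

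**Lemma 1.** *Fix a nonempty $G\subseteq\mathcal S$, a sign $\sigma\in\{-1,1\}$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\sigma\big(\hat V_G(\pi)-V_G(\pi)\big)\le\frac{r(\delta)}{\mathbb P(S\in G)}\qquad\text{for all }\pi\in\Pi.
$$

*Proof.* **Step 1: Centering.** For $c\in\mathbb R$, let $f_{\pi,c}=\sigma\,\mathbf 1(S\in G)(\psi_\pi-c)$. Fix a sample and a policy, and take $\hat c=\hat V_G(\pi)\in[-B,B]$. Then $P_nf_{\pi,\hat c}=0$, even if the group is empty, while $Pf_{\pi,\hat c}=\sigma\,\mathbb P(S\in G)(V_G(\pi)-\hat c)$. Therefore,

$$
\sigma\,\mathbb P(S\in G)\big(\hat V_G(\pi)-V_G(\pi)\big)=(P_n-P)f_{\pi,\hat c}\le\max_{c\in\{-B,B\}}(P_n-P)f_{\pi,c},
$$

because $(P_n-P)f_{\pi,c}$ is affine in $c$. It thus suffices to fix a deterministic $c\in\{-B,B\}$ and show that

$$
T=\sup_{\pi\in\Pi}(P_n-P)f_{\pi,c}
$$

exceeds $r(\delta)$ with probability at most $\delta/2$.

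**Step 2: Expectation.** By Eq. (7), $f_{\pi,c}=u+g_\pi$ with $g_\pi=v\,\pi(X,S)$, where $u$ and $v$ do not depend on $\pi$ and $|v|\le B$. The term $(P_n-P)u$ can be taken out of the supremum and has mean zero. With an independent copy $(\mathcal D_i')$ of the sample, we obtain

$$
\begin{aligned}
\mathbb ET=\mathbb E\sup_\pi(P_n-P)g_\pi
&\overset{\rm(a)}\le\mathbb E\sup_\pi\frac1n\sum_i\big(g_\pi(\mathcal D_i)-g_\pi(\mathcal D_i')\big)\\
&\overset{\rm(b)}=\mathbb E\sup_\pi\frac1n\sum_i\epsilon_i\big(g_\pi(\mathcal D_i)-g_\pi(\mathcal D_i')\big)\\
&\overset{\rm(c)}\le2\,\mathbb E\sup_\pi\frac1n\sum_i\epsilon_i\,v(\mathcal D_i)\,\pi(X_i,S_i)
\overset{\rm(d)}\le2B\,\mathbb ER_n(\Pi).
\end{aligned}
$$

Here, (a) is Jensen's inequality, (b) holds because swapping $\mathcal D_i$ and $\mathcal D_i'$ preserves the joint law, and (c) splits the supremum in two. For (d), fix the sample. The function

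$$
w\mapsto\mathbb E_\epsilon\sup_\pi\frac1n\sum_i\epsilon_iw_i\,\pi(X_i,S_i)
$$

is convex, so its maximum on $[-B,B]^n$ is attained at a vertex. At a vertex, $(\epsilon_iw_i)_i$ has the law of $(B\epsilon_i)_i$, so the value is at most $BR_n(\Pi)$.

**Step 3: Concentration.** Since $c=\pm B$, the functions $f_{\pi,c}$ all take values in $[0,2B]$ or all take values in $[-2B,0]$. Replacing one observation therefore changes $T$ by at most $2B/n$. It changes $R_n(\Pi)$ by at most $1/n$, since policies take values in $[0,1]$. Hence, $F=T-2BR_n(\Pi)$ changes by at most $4B/n$, and $\mathbb EF\le0$ by Step 2. McDiarmid's inequality with $t=B\sqrt{8\log(2/\delta)/n}$ gives

$$
\mathbb P\big(T>r(\delta)\big)=\mathbb P(F>t)\le\exp\Big(-\frac{nt^2}{8B^2}\Big)=\frac\delta2.\qquad\square
$$

### A.2 Proof of Theorem 1

Throughout, let $r_1=r\big(p_1/(2|\mathcal S|)\big)$.

**Proof of Eq. (5):** Apply Lemma 1 to each $G=\{s\}$ with both signs and $\delta=p_1/(2|\mathcal S|)$, and to $G=\mathcal S$ with $\sigma=1$ and $\delta=p_2$. These events hold together with probability at least $1-p_1-p_2$. On their intersection, the triangle inequality gives

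$$
\hat V_\lambda(\pi)-V_\lambda(\pi)\le\hat V(\pi)-V(\pi)+2\lambda\max_s|\hat V_s(\pi)-V_s(\pi)|\le r(p_2)+\frac{2\lambda}{\nu}r_1.\qquad\square
$$

**Proof of Eq. (6):** Apply Lemma 1 to each $G=\{s\}$ with $\sigma=1$ and $\delta=p_1/|\mathcal S|$. With probability at least $1-p_1$, we have $V_s(\pi)\ge\hat V_s(\pi)-r(p_1/|\mathcal S|)/\nu$ for all $s$ and $\pi$. Now minimize over $s$. $\square$

**Proof of Eq. (4):** This is Lemma 1 with $G=\mathcal S$, $\sigma=1$, and $\delta=p$. $\square$

**Proof of the target bounds:** With $K_{\rm m}=\kappa_{\rm m}$ and $2R_n(\Pi)$ in place of $R_n(\Pi)$, the error terms in Eqs. (1)–(3) equal

$$
r(p),\qquad\Big(1+\frac2\nu\Big)r_1+\frac{2Bq}{\nu},\qquad\frac{r(p_1/|\mathcal S|)+Bq}{\nu}.
$$

The error terms with $K_{\rm m}=2\kappa_{\rm m}$ and $R_n(\Pi)$ are at least as large, so it suffices to treat these three. The first and third are covered by Eqs. (4) and (6), since $q>0$.

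For the second, if $|\mathcal S|=1$, the penalty vanishes and Eq. (4) with $p=p_1$ suffices. Otherwise, $\nu\le1/2$ and $\ell\ge\sqrt{\log(2/p_2)/2}$. Using $q\ge\ell/(\nu\sqrt n)$, we get

$$
r(p_2)\le2BR_n(\Pi)+\frac{4B\ell}{\sqrt n}\le r_1+\frac{2Bq}{\nu}.
$$

Hence, the error term in Eq. (5) is at most $\max\{1,\lambda\}$ times the second expression. $\square$

## Appendix B: Toy examples

These examples justify the comments in Section 4. They are not used in the proof.

### B.1 The envy-free bound must grow with $\lambda$

Let $X,S,A$ be independent and uniform on $\{0,1\}$, and let both potential outcomes equal $SX$. Thus, $C=1$ and $\xi=\nu=1/2$. Let $\Pi$ contain only $\pi\equiv0$, so that $R_n(\Pi)=0$ under either normalization. The score is $SX$ for DM and DR, and $2(1-A)SX$ for IPW. In each case it is a nonnegative integer, the two group values are $0$ and $1/2$, and $V(\pi)=1/4$.

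Let $E_n$ be the event that both groups are observed and the empirical value of group $S=1$ is below $1/2$. The central limit theorem for $\sum_i\mathbf 1(S_i=1)(\psi_\pi(\mathcal D_i)-1/2)$ gives $\mathbb P(E_n)\to1/2$. On $E_n$, that empirical value is a fraction with denominator at most $n$, so it is at most $1/2-1/(2n)$. The other group has empirical value $0$. Therefore,

$$
\hat V_\lambda(\pi)-V_\lambda(\pi)\ge\frac{\lambda}{2n}-\frac14\qquad\text{on }E_n.
$$

Take $p_1=p_2=0.1$, and fix $n$ so large that $\ell<\nu\sqrt n$ and $\mathbb P(E_n)>0.2$. For any fixed $K_{\rm m}$, Eq. (2) fails on $E_n$ once $\lambda$ is large enough. A valid error term must thus grow at least linearly in $\lambda$.

### B.2 The factor 2 is needed

Let $S$ be constant, let $X$ be uniform on $[0,1]$, and let $A$ be an independent fair coin. Take $Y(1)=1$ and $Y(0)=-1$, so that $C=1$ and $\psi^{\rm DM}_\pi=2\pi-1$. Let $\Pi$ be the countable class of indicators of finite unions of intervals with rational endpoints.

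Such a union can cover the sample while having arbitrarily small length. Hence, $\sup_\pi(\hat V(\pi)-V(\pi))=2$. Almost surely, the $X_i$ are distinct, so $\Pi$ can select any subset of them. This gives

$$
R_n(\Pi)=\frac12+\frac1{2n}\,\mathbb E\Big|\sum_i\epsilon_i\Big|\le\frac12+\frac1{2\sqrt n}.
$$

For fixed $p$, the error term in Eq. (1) therefore tends to $K_{\rm DM}$. If $K_{\rm DM}<2$, Eq. (1) fails almost surely for all large $n$. The constant $K_{\rm DM}=2$ in Theorem 1 is thus optimal.
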